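# Learned Rewiring Is Strictly More Expressive than Random Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically rewired message-passing neural networks (PR-MPNNs) learn which edges of a graph to remove. Qian et al. (2024a) showed that, for every budget $k$ and error $\varepsilon$, some pair of graphs is separated by learned removal with probability $1-\varepsilon$ and by one uniform sample with probability at most $\varepsilon$. This leaves open whether uniform removal catches up when given more samples, a larger budget, or a stronger downstream model. We prove that it does not. We construct one pair of connected graphs on which uniformly removing any number of edges and nodes produces exactly the same distribution of 1-WL classes. Removing a single learned edge separates this pair with probability $1-\varepsilon$, for every $\varepsilon>0$, and preserves isomorphism with the same probability. Further, for every $d$, an ordinary PR-MPNN classifies a pair of graphs on which every uniform sampler, followed by the $d$-dimensional Weisfeiler–Leman algorithm, has advantage zero.

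## 1 Introduction

Message-passing graph neural networks (MPNNs) cannot tell apart graphs that the 1-dimensional Weisfeiler–Leman algorithm (1-WL) confuses (Morris et al., 2019; Xu et al., 2019). One remedy is to break symmetries by removing parts of the input. These parts can be chosen uniformly at random (Rong et al., 2020; Papp et al., 2021) or drawn from a distribution computed by a second MPNN, as in the PR-MPNNs of Qian et al. (2024a).

The main theoretical argument for learning the distribution is Theorem 4.3 of Qian et al. (2024a). For every $k$ and $\varepsilon$, it gives two 1-WL-equivalent graphs that are separated with probability at least $1-\varepsilon$ after removing $k$ learned edges, and with probability at most $\varepsilon$ after removing $k$ uniform edges. Its proof pads a small graph with irrelevant edges, so that a uniform sample rarely meets the relevant ones. Hence, the graphs grow as $\varepsilon$ decreases, and the theorem says nothing about a uniform sampler that is run many times or removes more edges.

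One might expect that no stronger statement is possible, because every graph produced by the learned sampler is also produced by the uniform sampler with positive probability. Learning would then only save samples.

**Present work** We show that learning also increases expressive power.

1. A single learned edge separates two graphs that uniform removal of edges and nodes cannot tell apart at any budget and with any number of samples (Theorem 4.2). The graphs do not depend on $\varepsilon$, and the separating distribution also preserves isomorphism. The theorem of Qian et al. follows as a corollary.
2. Learned removal with plain MPNNs tells apart graphs on which uniform removal fails completely even with a $d$-WL downstream model, for any given $d$ (Theorem 4.4).

In addition, we characterize the graphs on which learned removal can preserve isomorphism (Proposition 4.1). We also show that the gap is always finite if the uniform sampler marks edges instead of removing them (Proposition 4.5).

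*In short, additional samples cannot replace learned priors.*

### 1.1 Related Work

**Learned sampling** Qian et al. (2022) learn to select subgraphs, and Qian et al. (2024b) carry the analysis of PR-MPNNs over to virtual nodes. Bevilacqua et al. (2024) give a family of graphs on which a learned policy needs $\ell$ marked subgraphs and a random policy needs $\Theta(\ell\log\ell)$. Shao et al. (2026) show that dropout rates adapted to symmetries need fewer repetitions than a single rate. These comparisons with random sampling concern success probabilities or sample counts. To our knowledge, no earlier work gives a pair that is easy for learned removal and on which uniform removal has advantage zero.

**Removal and reconstruction** Architectures based on collections of subgraphs were studied by Cotta et al. (2021) and Bevilacqua et al. (2022). Arvind et al. (2024) show that the 1-WL classes of the node-deleted subgraphs determine connectedness. Papp and Wattenhofer (2022) give graphs distinguished by marking two nodes but not by removing two nodes. In our results, both samplers remove, and the uniform one has an unlimited budget.

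**Techniques** The closest construction is due to Ivanov (2026), who builds non-isomorphic graphs sharing almost all of their node-deleted subgraphs. He attaches independent sets of consecutive sizes to a gadget that admits only even permutations. A deletion that makes two sizes equal then hides an odd swap. We use this parity mechanism with a family of rooted graphs that is closed under removal. Simultaneous removals are handled by a determinant, in the spirit of Karlin and McGregor (1959). The effect is related to pseudosimilarity (Godsil and Kocay, 1982). The additional difficulty in our setting is that the pair must remain easy for a sampler that sees only 1-WL colors.

## 2 Background

**Notations** Let $[n]=\{1,\dots,n\}$. Graphs are finite, simple, and unlabeled unless stated otherwise. For $W\subseteq V(G)$ and $S\subseteq E(G-W)$, the graph $G-W-S$ results from removing the nodes $W$ and the edges $S$. We write $\simeq$ for isomorphism and $\sqcup$ for disjoint union. A *rooted graph* has one node with a special label. Isomorphisms of rooted graphs preserve the root, and rooted subgraphs contain it.

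**Weisfeiler–Leman algorithms** Let $C_0(v)$ be the label of $v$, and let
$$C_{t+1}(v)=\big(C_t(v),\{\!\!\{C_t(u)\mid u\in N(v)\}\!\!\}\big).$$
The *color* of $v$ is the sequence $(C_t(v))_{t\ge0}$. Colors can be compared across graphs and depend only on the connected component. The color of an edge is the unordered pair of the colors of its ends.

We write $G\equiv_d H$ if the $d$-dimensional (folklore) Weisfeiler–Leman algorithm does not distinguish $G$ and $H$. Thus, $G\equiv_1H$ means that the multisets of colors agree.

In each round of the *bijective pebble game*, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $g\colon V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $g(v)$. Duplicator wins if the pebbles always define a partial isomorphism. We use two known facts (Cai et al., 1992; Hella, 1996).

- $G\equiv_dH$ holds if and only if Duplicator wins the game with $d+1$ pairs of pebbles.
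- For every $d$, there are non-isomorphic graphs with $G\equiv_dH$.

A function $f$ on graphs is *$d$-WL-invariant* if $G\equiv_dH$ implies $f(G)=f(H)$. It is *1-WL-equivalent* if $f(G)=f(H)$ holds exactly when $G\equiv_1H$.

**Message-passing graph neural networks** The feature that an MPNN computes at a node is a function of the node's color. Conversely, on a finite set of graphs, an MPNN followed by a multi-layer perceptron can compute any function of edge colors. With a readout, it can compute any 1-WL-invariant function (Morris et al., 2019; Xu et al., 2019). We need nothing else about MPNNs.

## 3 Learned and Uniform Samplers

As in the theoretical analysis of Qian et al. (2024a), we consider removal, and the downstream model $f$ receives the rewired graph.

**Learned samplers** An upstream MPNN assigns a prior $\theta_e\in\mathbb R$ to every edge. A set $S\subseteq E(G)$ of exactly $k$ edges is drawn with probability
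$$p_{(\theta,k)}(S)=\frac1Z\exp\Big(\sum_{e\in S}\theta_e\Big),$$
where $Z$ is the normalizing constant. The output is $f(G-S)$. The same upstream MPNN is used for all input graphs.

A sampler *separates* $G$ and $H$ with probability $\rho$ with respect to $f$ if independent samples $\bar G$ and $\bar H$ satisfy $f(\bar G)\ne f(\bar H)$ with probability $\rho$.

**Uniform samplers** A *uniform sampler* outputs $G-W-S$, where the probability of $(W,S)$ depends only on
$$|V(G)|,\quad |E(G)|,\quad |W|,\quad |E(G-W)|,\quad |S|.$$
This covers removing a fixed number of uniformly chosen edges or nodes. It also covers dropping them independently, as DropEdge and DropGNN do, and all mixtures of such schemes.

For a class $\mathcal C$ of $\equiv_d$ and $l\geq0$, let $n_G(\mathcal C,l)$ be the number of pairs $(W,S)$ with $|S|=l$ and $G-W-S\in\mathcal C$. We call two graphs of the same order **$d$-twins** if
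$$n_G(\mathcal C,l)=n_H(\mathcal C,l)\qquad\text{for all }\mathcal C\text{ and }l.$$
Taking $l=0$ and the class of $G$ shows that $d$-twins satisfy $G\equiv_dH$.

The pair $(\mathcal C,l)$ determines $|W|$ and $|E(G-W)|$. Hence, for $d$-twins, **$f(\bar G)$ and $f(\bar H)$ have the same distribution for every uniform sampler and every $d$-WL-invariant $f$.** No test on these outputs does better than guessing, however many samples and budgets it combines.

## 4 Expressive Power of Learned Rewiring

All proofs are in Appendix B. A sampler can separate a graph from itself, so separation is most informative when isomorphism is also preserved. Theorem 4.1 of Qian et al. (2024a) shows that preservation is possible for almost all graphs, namely those with a discrete coloring. The following criterion covers all graphs.

**Proposition 4.1.** *Let $G$ be a graph, let $1\le k\le|E(G)|$, and let $f$ be 1-WL-equivalent. The following are equivalent.*

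1. *For every $\varepsilon>0$, there is an upstream MPNN such that $p_{(\theta,k)}$ separates $G$ from an isomorphic copy with probability at most $\varepsilon$ with respect to $f$.*
2. *There are disjoint unions $F$ and $M$ of edge color classes, with $|F|\le k\le|F|+|M|$, such that all graphs $G-(F\cup S)$ with $S\subseteq M$ and $|S|=k-|F|$ are 1-WL-equivalent.*

For a discrete coloring, take $M=\emptyset$. Our main theorem uses a set $M$ of two edges.

**Theorem 4.2.** *For every $K\ge1$, there are connected, non-isomorphic graphs $G$ and $H$ of order $O(K)$, with identical non-discrete 1-WL colorings, such that the following hold.*

1. *For every $k\in[K]$ and $\varepsilon\in(0,1)$, there is an upstream MPNN such that $p_{(\theta,k)}$ separates $G$ and $H$ with probability at least $1-\varepsilon$ with respect to every 1-WL-equivalent $f$.*
2. *The same $p_{(\theta,k)}$ separates each of $G$ and $H$ from an isomorphic copy with probability at most $\varepsilon$ with respect to every permutation-invariant $f$.*
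3. *$G$ and $H$ are 1-twins.*

For $K=1$, this is one fixed pair on which one learned edge achieves what no amount of uniform removal can. Padding recovers the earlier theorem, and multiple priors extend the gap to many graphs.

**Corollary 4.3.**

1. *For every $k$ and $\varepsilon\in(0,1)$, there are 1-twins satisfying (1) and (2) of Theorem 4.2 for these values, which removing $k$ uniform edges separates with probability at most $\varepsilon$ with respect to every 1-WL-equivalent $f$.*
2. *For every $z\ge1$, there are $2^z$ pairwise 1-twins such that, for every $\varepsilon\in(0,1)$, a PR-MPNN with $z$ priors, each removing one edge, identifies each of them with probability at least $1-\varepsilon$.*

Next, we allow the uniform sampler a higher-order downstream model, while both models of the learned sampler remain MPNNs.

**Theorem 4.4.** *For every $d\ge1$ and $\varepsilon\in(0,1)$, and all sufficiently large $k$, there are graphs $G$ and $H$, an upstream MPNN, and a downstream MPNN $f$ such that the following hold.*

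1. *Under $p_{(\theta,k)}$, we have $\Pr[f(\bar G)=1]\ge1-\varepsilon$ and $\Pr[f(\bar H)=0]\ge1-\varepsilon$.*
2. *$G$ and $H$ are $d$-twins.*

Both theorems exploit that removal erases information. The graphs $G-S$ and $H-S'$ can be isomorphic although $S$ and $S'$ had different colors. A learned sampler controls these colors, whereas a uniform sampler averages over them.

Our last result shows that this loss of information is necessary. Let $G^S$ denote $G$ with the edges in $S$ kept and marked by an edge label.

**Proposition 4.5.** *Let $G\equiv_1H$ have $m$ edges, and let $k\in[m]$. Let $\delta$ be the total variation distance between the distributions of the 1-WL classes of $G^S$ and $H^{S'}$, for uniform $k$-sets $S$ and $S'$.*

1. *For every upstream MPNN, the distributions of the 1-WL classes of $\bar G$ and $\bar H$ under $p_{(\theta,k)}$ have total variation distance at most $\binom mk\delta$.*
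2. *If $G\equiv_{2k+1}H$, then $\delta=0$. Hence, Theorem 4.4 requires $k\ge d/2$ when $\varepsilon<1/2$.*

## 5 Conclusion

We showed that learned priors let an MPNN distinguish graphs on which uniform removal gives no information. One learned edge suffices against MPNNs, and a larger budget suffices against any fixed level of the Weisfeiler–Leman hierarchy.

These results concern the existence of weights, not training, and the constants in our constructions are very large. The lower bounds concern models that encode each sample separately. They do not cover edge additions or architectures that align nodes across samples. It remains open whether Theorem 4.4 holds with $k=O(d)$.

## References

- V. Arvind, J. Köbler, and O. Verbitsky. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.
- B. Bevilacqua, F. Frasca, D. Lim, B. Srinivasan, C. Cai, G. Balamurugan, M. M. Bronstein, and H. Maron. Equivariant subgraph aggregation networks. *ICLR*, 2022.
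- B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro, and H. Maron. Efficient subgraph GNNs by learning effective selection policies. *ICLR*, 2024.
- J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- L. Coste, M. Csikós, and L. Viennot. Color refinement distinguishes connected rooted outerplanar graphs. arXiv:2611.18391, 2026.
- L. Cotta, C. Morris, and B. Ribeiro. Reconstruction for powerful graph representations. *NeurIPS*, 2021.
- C. D. Godsil and W. L. Kocay. Constructing graphs with pairs of pseudo-similar vertices. *J. Combin. Theory B* 32, 1982.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.
- S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.
- S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.
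- C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural. *AAAI*, 2019.
- P. A. Papp, K. Martinkus, L. Faber, and R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. *NeurIPS*, 2021.
- P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- C. Qian, G. Rattan, F. Geerts, C. Morris, and M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.
- C. Qian, A. Manolache, K. Ahmed, Z. Zeng, G. Van den Broeck, M. Niepert, and C. Morris. Probabilistically rewired message-passing neural networks. *ICLR*, 2024a. arXiv:2310.02156.
- C. Qian, A. Manolache, C. Morris, and M. Niepert. Probabilistic graph rewiring via virtual nodes. *NeurIPS*, 2024b.
- Y. Rong, W. Huang, T. Xu, and J. Huang. DropEdge: Towards deep graph convolutional networks on node classification. *ICLR*, 2020.
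- C. Shao, D. Loveland, T. Käfer, and D. Koutra. Edge-level automorphism in GNNs. arXiv:2609.34729, 2026.
- K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Extended notation

On a given collection of graphs, a set or labeling of nodes or edges is *readable* if it is a function of the color. Nodes of equal color have equally many neighbors of each color. Induction therefore gives two standard facts.

- **(R1)** The color of $v$ determines which sequences of colors occur along walks, and along non-backtracking walks, starting at $v$.
- **(R2)** If the 1-WL is run on the subgraph induced by a readable set, with readable initial labels, then the resulting colors are readable.

For a connected rooted graph $X$, let $\kappa(X)$ be the color of its root. It determines which colors occur in $X$, and the number $d_{ab}$ of neighbors of color $b$ of a node of color $a$. The class sizes satisfy $n_ad_{ab}=n_bd_{ba}$, and the class of the root has size one. Connectivity gives the following.

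- **(R3)** $\kappa(X)$ determines the multiset of colors of $X$. In particular, it determines the numbers of nodes and edges and the distances from the root to the leaves.

In a rooted graph, a *leaf* is a non-root node of degree one.

## B Missing proofs

### B.1 Priors and preservation of isomorphism

**Lemma B.1.** *On a finite set of graphs, let $F$ and $M$ be disjoint readable edge sets with $|F|\le k\le|F|+|M|$ in each graph. Then an upstream MPNN can make $p_{(\theta,k)}$ arbitrarily close, in total variation, to the uniform distribution on the sets $F\cup S$ with $S\subseteq M$ and $|S|=k-|F|$.*

*Proof.* Let $\theta$ be $2\lambda$ on $F$, $\lambda$ on $M$, and $0$ elsewhere. The stated sets maximize the sum of the priors, and every other $k$-set loses at least $\lambda$. Let $\lambda\to\infty$. ∎

*Proof of Proposition 4.1.* Lemma B.1 shows that (2) implies (1).

Conversely, take a sequence of priors for which the separation probability tends to zero. After passing to a subsequence, one ordering $e_1,\dots,e_m$ of the edges has non-increasing priors throughout, and each difference $\theta_e-\theta_{e_k}$ converges in $[-\infty,\infty]$. Let $F$ contain the edges with limit $+\infty$, and $M$ those with a finite limit. Both are unions of color classes, and $F\subseteq\{e_1,\dots,e_k\}\subseteq F\cup M$.

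The set $\{e_1,\dots,e_k\}$ is a most likely sample, so its probability is at least $1/\binom mk$. The probability of every set $F\cup S$ as in (2) differs from it by a bounded factor. If two such sets gave inequivalent graphs, the separation probability would stay bounded away from zero. ∎

### B.2 Cancellation under uniform removal

A *frame* is a graph $O$ with distinct nodes $h_1,\dots,h_N$, called *hubs*, such that every even permutation of the hubs extends to an automorphism of $O$.

A *closed family* is a list $X_1,\dots,X_{N-1}$ of pairwise non-isomorphic connected rooted graphs that contains, up to isomorphism, every connected rooted subgraph of each member. Each member has fewer than $N$ nodes, since it has connected rooted subgraphs of all smaller orders. Let $X_N$ be the empty graph.

For $y\colon[N]\to[N]$, the graph $O[y]$ is obtained from $O$ as follows. If $y(i)<N$, attach a new copy of $X_{y(i)}$ by identifying its root with $h_i$. We call this copy the *port* in *slot* $i$. If $y(i)=N$, delete $h_i$. Let $\tau$ be the transposition $(1\;2)$.

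**Lemma B.2.** *If $X_1\equiv_dX_2$ as rooted graphs, then $G=O[\mathrm{id}]$ and $H=O[\tau]$ are $d$-twins.*

*Proof.* Fix $\alpha,\beta\in(0,1)$. Remove every node with probability $\alpha$ and every edge with probability $\beta$, all independently. Edges at removed nodes also disappear.

Let $\mathcal R$ be the commutative ring of formal real linear combinations of isomorphism types $[J]$ of graphs. Its product is disjoint union, and its unit is the empty graph. The distribution of a random graph $J$ is the element $\mathbb E[J]\in\mathcal R$.

Let $O'$ result from applying the removal to the edges and the non-hub nodes of $O$. Define $O'[y]$ in the same way as $O[y]$, and put
$$\Phi(y)=\mathbb E\big[O'[y]\big],\qquad \Psi(y)=\Phi(y)-\Phi(y\circ\tau).$$
Automorphisms of $O$ that permute the hubs preserve the distribution of $O'$. Thus, $\Phi(y\circ\sigma)$ equals $\Phi(y)$ for even $\sigma$ and $\Phi(y\circ\tau)$ for odd $\sigma$. It follows that
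$$\Psi(y\circ\sigma)=\operatorname{sgn}(\sigma)\,\Psi(y).\tag{1}$$
In particular, $\Psi(y)=0$ whenever $y$ is not injective.

Now apply the removal to $X_i$, including its root. The component of the root is isomorphic to a unique $X_{Y(i)}$, where $Y(i)=N$ if the root is absent. Let $D_i$ be the union of the other components, and define the matrix $P$ over $\mathcal R$ by
$$P_{ij}=\mathbb E\big(\mathbf 1_{Y(i)=j}\,[D_i]\big).$$
The samples of $G$ and $H$ are distributed as
$$O'[Y]\sqcup D_1\sqcup\dots\sqcup D_N\qquad\text{and}\qquad O'[Y\circ\tau]\sqcup D_1\sqcup\dots\sqcup D_N.$$
By independence and (1),
$$\mathbb E[\bar G]-\mathbb E[\bar H]=\sum_{y\colon[N]\to[N]}\Psi(y)\prod_{i=1}^NP_{i,y(i)}=\det(P)\,\Psi(\mathrm{id}).\tag{2}$$

If anything is removed from $X_i$, then $X_{Y(i)}$ has strictly fewer nodes plus edges than $X_i$. Hence, $P$ is triangular when the indices are ordered by this quantity. Its diagonal entry $P_{ii}$ is the probability that nothing is removed from $X_i$. So $\det(P)$ is a real number.

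For every outcome of $O'$, we have $O'[\mathrm{id}]\equiv_dO'[\tau]$. Indeed, Duplicator follows her strategy for $(X_1,X_2)$ in slot 1, her strategy for $(X_2,X_1)$ in slot 2, and the identity elsewhere. These bijections map roots to roots, and ports meet the rest of the graph only in their roots.

Therefore, the coefficients of $\Psi(\mathrm{id})$ sum to zero over every class $\mathcal C$ of $\equiv_d$. By (2), $\Pr[\bar G\in\mathcal C]=\Pr[\bar H\in\mathcal C]$.

Let $n$ be the common order of $G$ and $H$, and let the graphs in $\mathcal C$ have $n'$ nodes and $m'$ edges. Then
$$\Pr[\bar G\in\mathcal C]=\alpha^{n-n'}(1-\alpha)^{n'}(1-\beta)^{m'}\sum_l n_G(\mathcal C,l)\,\beta^l,$$
and likewise for $H$. Since $\beta$ is arbitrary, the coefficients agree. ∎

Being $d$-twins is an equivalence relation. It is preserved when the same graph is added to both sides as a disjoint union, because $\equiv_d$ is. Hence, disjoint unions of $d$-twins are $d$-twins.

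### B.3 A frame that an MPNN can read

For $N\ge4$ and $\ell\ge1$, the graph $O_{N,\ell}$ consists of the following.

- Hubs $h_1,\dots,h_N$.
- For each even permutation $\pi$ of $[N]$, a path $x_{\pi,1},\dots,x_{\pi,N}$ of *list nodes*, with $x_{\pi,i}$ adjacent to $h_{\pi(i)}$.
- For each $i\in[N]$, a path $q_{i,0},\dots,q_{i,\ell}$, called *flag* $i$, with $q_{i,0}$ adjacent to $h_i$.
- A node $s$ adjacent to all $x_{\pi,1}$ and all $q_{i,0}$.
- A node $a$ adjacent to $s$ and to all list nodes.

This is a frame. An even $\sigma$ acts by $h_i\mapsto h_{\sigma(i)}$, $q_{i,j}\mapsto q_{\sigma(i),j}$, and $x_{\pi,i}\mapsto x_{\sigma\pi,i}$, fixing $a$ and $s$.

An *assembly* is obtained from some $O_{N,\ell}$ by deleting $h_N$, attaching a connected rooted port with fewer than $N$ nodes at every other hub, and shortening each flag $i$ to some length $\ell_i\in\{0,\dots,\ell\}$. The *signature* of a slot $i<N$ with port $X$ is $\operatorname{sig}(i)=(\ell_i,\kappa(X))$, and $\operatorname{sig}(N)=\bot$. Put
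$$\operatorname{word}(\pi)=\big(\operatorname{sig}(\pi(1)),\dots,\operatorname{sig}(\pi(N))\big).$$

**Lemma B.3.** *On the collection of all assemblies with a fixed $N$, the following hold.*

1. *It is readable whether a node is $a$, $s$, a list node, a hub, a flag node, or a non-root port node. Positions within lists and flags are readable.*
2. *The color of a hub determines its signature. The color of a flag or port node determines the color of the hub of its slot, or that this hub is absent.*
3. *The color of $x_{\pi,1}$ determines $\operatorname{word}(\pi)$. The color of $a$ determines $\{\operatorname{word}(\pi)\mid\pi\text{ even}\}$.*

*Proof.* The node $a$ has degree $1+N\cdot N!/2$, and every other node has degree at most $1+N+N!/2$. The node $s$ is the only neighbor of $a$ of degree greater than four, and the other neighbors of $a$ are the list nodes. Among the remaining nodes, the hubs are those adjacent to a list node, and the nodes $q_{i,0}$ are those adjacent to $s$. After deleting $a$, $s$, the list nodes, and the hubs, the flag nodes are those connected to some $q_{i,0}$. Positions are distances from $s$ along a list or flag. With (R1) and (R2), this proves (1).

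For (2), apply (R2) to the subgraph induced by the ports, with the hubs labeled as roots. This gives $\kappa$. The flag length and the second assertion follow from (R1), using walks within a flag or port.

For (3), follow the unique walk from $x_{\pi,1}$ through list nodes of increasing position. Its $i$th node has $h_{\pi(i)}$ as its only neighboring hub, or has none if $\pi(i)=N$. Finally, $a$ is adjacent to all nodes $x_{\pi,1}$. ∎

We also need the following elementary fact. See Coste et al. (2026) for a related result on all rooted outerplanar graphs.

**Lemma B.4.** *Let $X$ and $X'$ be connected rooted graphs with $\kappa(X)=\kappa(X')$. If $X$ has at most one cycle, then $X\simeq X'$.*

*Proof.* By (R3), $X'$ has as many cycles as $X$. In both graphs, repeatedly delete all leaves. Record at each surviving node the rooted tree that has been deleted below it. By induction, survival and the recorded trees are readable. If $X$ is a tree, only the root survives, and we are done.

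Otherwise, what survives is a cycle joined to the root by a path, possibly of length zero. Up to reversal, it has a unique shortest non-backtracking walk of positive length from the root to itself. By (R1), $\kappa$ determines the colors along this walk, and hence the remaining degrees and the recorded trees. These data determine the graph. ∎

### B.4 One learned edge

*Proof of Theorem 4.2.* Define two graphs $A$ and $B$ on the nodes $r,u,v,w,u',v',w'$, with root $r$. Both contain the edges
$$ru,\quad ru',\quad uv,\quad uw,\quad u'v',\quad u'w'.$$
Each has two further *outer edges*. These are $vv'$ and $ww'$ in $A$, and $vw$ and $v'w'$ in $B$. Thus, $A-r$ is a hexagon, while $B-r$ consists of two triangles, so $A\not\simeq B$.

The partition $\{r\},\{u,u'\},\{v,w,v',w'\}$ is stable in both graphs, with the same numbers of neighbors. Hence, $A\equiv_1B$.

Let $X_1=A$ and $X_2=B$, and let $X_3,\dots,X_{N-1}$ list their proper connected rooted subgraphs up to isomorphism. This is a closed family, and $N$ is an absolute constant. Put
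$$G=O_{N,K}[\mathrm{id}],\qquad H=O_{N,K}[\tau].$$
These graphs are connected and have order $O(K)$. By Lemma B.2, they are 1-twins, which proves (3). Their colorings are not discrete, since an automorphism exchanges $u$ and $u'$ in slot 1.

**Slot 1 is readable.** The graphs $A$ and $B$ have cyclomatic number two and minimum degree two. A proper connected subgraph can be grown to the whole graph by adding one edge at a time while staying connected. The last edge joins two nodes that are already present, so it increases the cyclomatic number. Hence, each of $X_3,\dots,X_{N-1}$ has at most one cycle.

By Lemma B.4, the only coincidence among the signatures is $\operatorname{sig}(1)=\operatorname{sig}(2)$. Moreover, each slot has the same signature in $G$ as in $H$. An even permutation $\pi$ with $\operatorname{word}(\pi)=\operatorname{word}(\mathrm{id})$ fixes $3,\dots,N$, so it is the identity.

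By Lemma B.3, being the node $x_{\mathrm{id},1}$ is therefore readable on $\{G,H\}$. So is being its neighboring hub $h_1$, and so is membership in port 1 or flag 1.

**The priors.** Let $F$ consist of the first $k-1$ edges of flag 1. Let $M$ consist of the two outer edges of port 1, which are its edges between non-root nodes of degree two. Both sets are readable. By Lemma B.1, there is an upstream MPNN such that, in each graph, the sample is $F\cup\{e\}$ for some $e\in M$ with probability at least $1-\varepsilon/2$.

**Preservation.** In both $A$ and $B$, an automorphism fixing the root exchanges the outer edges. It extends by the identity to $G-F$ or $H-F$. Thus, the two choices of $e$ give isomorphic graphs, and a union bound proves (2).

**Separation.** Let $\nu(J)$ count the nodes of $J$ with at least two neighbors of degree one. This number is determined by two rounds of the 1-WL. Compare $G-F-e$ and $H-F-e'$, for outer edges $e$ and $e'$ of port 1.

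The two graphs agree outside the non-root nodes of ports 1 and 2, and the nodes $u,u'$ of these ports still have degree three. So all other nodes contribute equally to $\nu$. Among non-root nodes, $A$, $B$, and $A-e$ contribute zero, whereas $B-e'$ contributes one. Hence,
$$\nu(H-F-e')=\nu(G-F-e)+1.$$
A union bound proves (1).

Finally, an isomorphism from $G$ to $H$ would map port 1 to port 1 and $h_1$ to $h_1$. This is impossible since $A\not\simeq B$. ∎

*Proof of Corollary 4.3.* For (1), take $K=k$ and add the same large number of disjoint edges to both graphs. The sets $F$ and $M$ remain readable, so the preceding argument still applies. With probability at least $1-\varepsilon$, both uniform samples consist only of new edges. The rewired graphs are then 1-WL-equivalent.

For (2), let $G_K,H_K$ be the pair constructed with flag length $K$. Form the $2^z$ disjoint unions containing one of $G_K$ and $H_K$ for each $K\in[z]$. They are pairwise 1-twins. By (R1) and Lemma B.3, the color of a node determines the flag length of its component. So the $K$th prior can select an edge of the set $M$ in component $K$ with probability at least $1-\varepsilon/z$.

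After these removals, each component is still an assembly with the same flag length. The 1-WL class of the rewired graph therefore determines $\nu$ on each component. This reveals which of $G_K$ and $H_K$ was chosen. ∎

### B.5 Higher-order downstream models

For larger $d$, many members of the closed family may have the same root color, so slot 1 need not be readable. We let the learned sampler prune every port to a tree and record the port's former root color in the length of its flag. The next lemma provides a family for which these two pieces of information identify the port.

**Lemma B.5.** *For every $d$, there is a closed family with $X_1\equiv_dX_2$ in which every member $X$ has a spanning tree $T_X$ with the following property. If a member $X'$ satisfies $\kappa(X')=\kappa(X)$ and has a rooted subgraph isomorphic to $T_X$, then $X'=X$.*

*Proof.* Take two non-isomorphic graphs that are equivalent under $\equiv_{2d+1}$. Add to each a root adjacent to all its nodes. The resulting rooted graphs $A_0$ and $B_0$ are connected, non-isomorphic, and still equivalent. Let $m_0$ be their number of edges, and put $L=6m_0+3$.

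Replace each edge by a path of length $L$, called a *thread*, to obtain $A$ and $B$. We call the new nodes *inner* nodes. The original nodes are exactly those whose distance from the root is divisible by $L$, so $A\not\simeq B$. Let the family consist of $X_1=A$, $X_2=B$, and their proper connected rooted subgraphs, up to isomorphism.

**Equivalence.** Encode an original node $u$ by $(u,u,0)$. Encode the inner node at distance $j<L/2$ from $u$ on the thread to $v$ by $(u,v,j)$. As $L$ is odd, every node has exactly one code.

Duplicator simulates each pair of pebbles by two pairs in the game on $A_0,B_0$. Her strategy gives a bijection $g$ for the first pair and, once it is placed on $u$, a bijection $g_u$ for the second. Since she wins, $g_u(u)=g(u)$, and $g_u$ maps the neighbors of $u$ onto those of $g(u)$. Thus,
$$(u,v,j)\mapsto(g(u),g_u(v),j)$$
is a bijection from $V(A)$ to $V(B)$. Equality, adjacency, and being the root depend only on the indices $j$ and on equalities among the encoded original nodes and the root. Hence, Duplicator wins with $d+1$ pairs, and $A\equiv_dB$.

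**Residues.** Let $Y$ be a connected rooted subgraph of $A$ or $B$. The *residue* of a leaf of $Y$ is its distance in $Y$ from the root, modulo $L$. Paths between original nodes consist of whole threads, so original leaves have residue zero. An inner leaf is joined along its thread to exactly one end of that thread. Its residue is its distance from that end, which is non-zero. By connectivity, each thread contains at most two inner leaves.

**The trees.** Let $X$ be a member with cyclomatic number $\mu$, and let $R$ be the set of residues of its leaves. Then $R$ has at most $2m_0$ non-zero elements.

Take any spanning tree of $X$. Its $\mu$ missing edges lie on distinct threads that are wholly contained in $X$, so $\mu\le m_0$. Moving a missing edge along its thread gives another spanning tree.

The pairs $\{j,L-1-j\}$, for $j\in[3m_0]$, are disjoint subsets of $[L-1]$. At least $m_0$ of them avoid $R$. Choose $\mu$ such pairs, given by $j_1,\dots,j_\mu$. On the $i$th thread, omit the edge between positions $j_i$ and $j_i+1$. Call the resulting tree $T_X$.

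The old leaves keep their residues. In addition, $T_X$ has $2\mu$ *new* leaves, with the distinct residues $j_i$ and $L-1-j_i$, none of which lies in $R$. Joining the two new leaves of each pair restores $X$.

**Uniqueness.** Suppose that $\kappa(X')=\kappa(X)$ and that $X'$ has a rooted subgraph $T\simeq T_X$. By (R3), $T$ spans $X'$, there are exactly $\mu$ further edges, and the leaves of $X'$ have residue set $R$.

If a new leaf of $T$ were a leaf of $X'$, it would have the same residue in both graphs, which is impossible. So each of the $2\mu$ new leaves meets one of the $\mu$ further edges. These edges therefore form a perfect matching on the new leaves.

Two matched leaves have non-zero residues, so they are consecutive inner nodes of one thread. In $T$, they are joined to its opposite ends, so their residues sum to $L-1$. This forces the matching to join the two leaves of each pair. Hence, $X'\simeq X$, and so $X'=X$. ∎

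*Proof of Theorem 4.4.* Take the family $X_1,\dots,X_{N-1}$ of Lemma B.5, and put
$$G_0=O_{N,N}[\mathrm{id}],\qquad H_0=O_{N,N}[\tau].$$
By Lemma B.2, these graphs are $d$-twins.

Fix an injection $\iota$ from the root colors of the family into $\{0,\dots,N-2\}$. In either graph, let $U$ contain all port edges. For each slot $i<N$ with port $X$, let it also contain the flag edge $q_{i,j}q_{i,j+1}$ with $j=\iota(\kappa(X))$. By Lemma B.3, $U$ is readable, and it has the same size in both graphs. After any subset of $U$ is removed, the component of $a$ is an assembly, and all other components have maximum degree less than $N$.

Let $S^*\subseteq U$ be the set in $G_0$ that contains all flag edges of $U$ and prunes each port $X_i$ to $T_{X_i}$. Let $\gamma$ be the color of $a$ in $G_0-S^*$.

**Claim.** *For every $S\subseteq U$, no node of $H_0-S$ has color $\gamma$.*

By its degree, such a node would be $a$. By Lemma B.3(3), there would be an even permutation $\pi$ with $\pi(N)=N$ such that, for each $i<N$, slot $\pi(i)$ of $H_0-S$ has signature
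$$\big(\iota(\kappa(X_i)),\ \kappa(T_{X_i})\big).$$
Let $X'=X_{\tau(\pi(i))}$ be the port of $H_0$ in that slot. The flag is now shorter than $N$, so it was cut at its only edge in $U$. Since $\iota$ is injective, $\kappa(X')=\kappa(X_i)$.

By Lemma B.4, the remaining root component of $X'$ is isomorphic to $T_{X_i}$. Lemma B.5 now gives $X'=X_i$. Thus, $\tau\pi=\mathrm{id}$, which contradicts that $\pi$ is even. This proves the claim.

**Amplification.** Let $k\ge|U|$ and $z=\lceil2k/|U|\rceil$. Let $G$ consist of $z$ disjoint copies of $G_0$, and $H$ of $z$ disjoint copies of $H_0$. These graphs are $d$-twins, which proves (2).

Let $f$ indicate whether some node has color $\gamma$. An MPNN computes $f$ on the finitely many spanning subgraphs of $G$ and $H$.

Draw a uniform $k$-subset of the union of the $z$ copies of $U$. By the claim, $f(\bar H)=0$ always holds. Moreover, $f(\bar G)=1$ whenever the sample meets some copy in exactly $S^*$.

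The same distribution arises by selecting each of the $z|U|$ edges independently with probability $\eta=k/(z|U|)\in[1/3,1/2]$ and conditioning on selecting $k$ edges. Since $k$ is a mode of this binomial distribution, the conditioning event has probability at least $1/(z|U|+1)$. Before conditioning, each copy independently receives exactly $S^*$ with probability at least $3^{-|U|}$. Therefore,
$$\Pr[f(\bar G)=0]\le(z|U|+1)\big(1-3^{-|U|}\big)^z.$$
As $|U|$ depends only on $d$, this is at most $\varepsilon/2$ for all sufficiently large $k$. By Lemma B.1 with $F=\emptyset$, an upstream MPNN approximates this sampling distribution within $\varepsilon/2$ on both graphs. This proves (1). ∎

### B.6 Marking instead of removing

*Proof of Proposition 4.5.* For a 1-WL class $\mathcal C$ of edge-labeled graphs, let $b_G(\mathcal C)$ count the $k$-sets $S$ with $G^S\in\mathcal C$, and define $b_H(\mathcal C)$ likewise. Then
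$$\binom mk\delta=\frac12\sum_{\mathcal C}|b_G(\mathcal C)-b_H(\mathcal C)|.$$

For (1), the class of $G^S$ determines the multiset of the colors that the edges of $S$ have in $G$. Hence, it determines the weight $w(\mathcal C)=\exp(\sum_{e\in S}\theta_e)$. The constant $Z$ is the same for $G$ and $H$, because they have the same multiset of edge colors. Under $p_{(\theta,k)}$, the two probabilities of $\mathcal C$ thus differ by
$$|b_G(\mathcal C)-b_H(\mathcal C)|\,\frac{w(\mathcal C)}Z\le|b_G(\mathcal C)-b_H(\mathcal C)|.$$
The class of $G-S$ is a function of the class of $G^S$, and applying a function does not increase total variation distance. Summing over $\mathcal C$ proves (1).

For (2), Duplicator wins with $2k+2$ pairs of pebbles. Placing the first $2k$ pairs defines a bijection from $V(G)^{2k}$ to $V(H)^{2k}$ that preserves equalities and adjacencies within each tuple. It therefore matches tuples listing $k$ distinct edges with tuples of the same kind.

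If matched tuples list $S$ and $S'$, Duplicator wins the game on $G^S$ and $H^{S'}$ with the two remaining pairs. So these graphs lie in the same class. Every $k$-set is listed by exactly $2^kk!$ tuples. Hence, $b_G=b_H$ and $\delta=0$. ∎
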